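# MANIFOLD FITTING UP TO THE BOUNDARY: THE RIDGE OF $-p^{1-\pi/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density ridges recover a closed manifold from data with Gaussian noise of level $\sigma$ to accuracy $O(\sigma^2)$. If the manifold has a boundary, the ridge runs past it and this accuracy is lost. A concave transformation of the density is known to delete ridge points, and we ask whether one can delete exactly the overhang. First, we show that the ridge of $-\hat p^{\,1-\pi/2}$, where $\hat p$ is a Gaussian kernel density estimator, stops at the boundary. After its low-density part is discarded, it is homeomorphic to the manifold, and it estimates both the manifold and its boundary at the rate known for closed manifolds. The exponent does not depend on the dimensions, the bandwidth, the sampling density or the noise level, which may be unknown and may vary along the manifold. Second, we compute the remaining bias at the boundary. Third, we prove that the exponent is forced: every other power has a first-order error, and a density threshold cannot in general remove it.

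*Keywords and phrases:* Manifold fitting, ridge estimation, manifold with boundary, concave transformation.

## 1. Introduction

Filaments have endpoints and surfaces have rims, but the theory of manifold fitting by ridges assumes that the hidden manifold has neither. In this paper $\mathcal M\subset\mathbb R^D$ is a compact $d$-dimensional manifold, $1\le d<D$, whose boundary $\partial\mathcal M$ may be nonempty. We observe

$$x_i=y_i+\sigma(y_i)\,\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $y_i$ have density $\rho$ on $\mathcal M$, the $\epsilon_i$ are $N(0,I_D)$, and all are independent. Let $K_h$ be the $N(0,h^2I_D)$ density. The kernel density estimator (KDE) and its mean are

$$\hat p(x)=\frac1n\sum_iK_h(x-x_i),\qquad p(x)=\int_{\mathcal M}K_{s_y}(x-y)\rho(y)\,dy,\qquad s_y^2=h^2+\sigma(y)^2 .$$

When $\sigma$ is constant we write $s$ for $s_y$ and $p_s$ for $p$.

### 1.1. Where Does a Ridge End?

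If $\mathcal M$ is a segment, the ridge of $\log p_s$ is the whole line containing it. One can cut this line where the density falls below a threshold. However, the right threshold is half the local height of the ridge, and that height differs from one boundary point to another.

Yao and Zhai (2021) proved that an increasing concave transformation $f$ shrinks the ridge: $R(f(p))\subset R(p)$. They used this to remove points far from $\mathcal M$. Since $f$ deletes ridge points without moving any, it cannot reduce the bias of a ridge that already covers a closed manifold. At a boundary, deletion is just what is needed. This leads to our question:

*Is there a transformation whose ridge ends where the manifold ends?*

### 1.2. The Exponent in a Nutshell

Define the *index* of $f$ by $\kappa_f(t)=-tf''(t)/f'(t)$. The powers

$$f_\kappa(t)=\frac{t^{1-\kappa}}{1-\kappa},\qquad f_1(t)=\log t,$$

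have constant index $\kappa$. Weight the points $y\in\mathcal M$ by $K_s(x-y)\rho(y)$, and let $c$ be their mean and $J$ their second-moment matrix about $x$. Up to a positive factor and a multiple of the identity, the Hessian of $f_\kappa(p_s)$ is

$$J-\kappa\,(c-x)(c-x)^T .$$

Let $x$ be a boundary point of a uniformly sampled $d$-dimensional half-space. In the inward direction $y-x$ is half-normal, with second moment $s^2$ and mean $s\sqrt{2/\pi}$. The matrix therefore has eigenvalue $s^2(1-2\kappa/\pi)$ in that direction, and eigenvalue $0$ in the normal directions. The ridge ends where these eigenvalues cross. This happens on the boundary exactly when $\kappa=\pi/2$, whatever the value of $s$.

### 1.3. Main Contributions

1. For $\kappa=\pi/2$, the estimated ridge is the image of $\mathcal M$ under a homeomorphism that moves points by at most
$$C\Big(h^2+h\sqrt{\log n/(nh^d)}\Big).$$
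Its boundary is the set where two eigenvalues of the Hessian coincide (Theorems 3.4 and 3.5).
2. We give the exact second-order displacement of that boundary (Theorem 3.6).
3. For any other power the error is at least of order $h$. If $\rho$ varies on $\partial\mathcal M$, this holds even with an oracle threshold (Theorem 4.1). The value $\pi/2$ is also forced among arbitrary transformations (Theorem 4.2).

### 1.4. Notations

| Symbol | Meaning |
|---|---|
| $m=D-d$ | The codimension |
| $\lambda_1\ge\dots\ge\lambda_D$ | The eigenvalues of a symmetric matrix |
| $\Pi$, $\Pi^\perp$ | The projections onto its top $d$ eigenvectors and onto the rest |
| $T_y$, $P_y$, $P_y^\perp$ | The tangent space at $y$, and the projections onto $T_y$ and $T_y^\perp$ |
| $\Phi$, $\omega=\Phi'/\Phi$ | The standard normal distribution function and its logarithmic derivative |
| Haus | The two-sided Hausdorff distance, infinite if exactly one set is empty |

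### 1.5. Related Work

Genovese et al. (2014) showed that the ridge near a closed manifold lies within $O(\sigma^2\log(1/\sigma))$ of it. They remarked that a boundary degrades this bound to its square root. Li and Yao (2026) fit closed manifolds to order $\sigma^2$.

The sharpest ridge result we know is that of Qiao and Yao (2026). For closed $C^2$ manifolds and constant $\sigma\lesssim h$, their thresholded log-density ridge has error $O_P(h^2+h\sqrt{\log n/(nh^d)})$. They show that this is minimax when $h\asymp\sigma\asymp(\log n/n)^{1/(d+2)}$. We obtain the same rate with a boundary and a varying noise level. We assume that $\rho$ is Lipschitz, where they need only continuity. We use their relative-density cutoff, and Step 2 of Section S.3 follows their contraction argument.

Zhai, Chen and Yao (2023) showed that the ridges of the powers $f_\kappa$ are nested. They also observed that a negative power cuts the ridge of a Gaussian density to a bounded segment.

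For noiseless samples, Aamari, Aaron and Levrard (2023) obtained the minimax boundary rate $(\log n/n)^{2/(d+1)}$, up to logarithms. The displacement of a local mean is a familiar sign of a boundary (Adamson and Alexa, 2004; Berry and Sauer, 2017; Aaron and Cholaquidis, 2020). It appears together with the inverse local covariance in Wu and Wu (2023). Kohli et al. (2024) and Hickok et al. (2026) detect boundary observations in noisy data. Hall and Simar (2002) locate an endpoint or frontier under small noise by the steepest slope of the density.

The half-space approximation behind Lemma 3.3 is classical, and Brosse and Dalalyan (2026) develop it to the next order. We have not found the exponent $1-\pi/2$, or a ridge estimator that is second-order accurate up to the boundary, in earlier work.

## 2. Ridges under Transformation

### 2.1. Ridge Definition

A *bottom eigenspace* of a symmetric matrix is an $m$-dimensional invariant subspace carrying its $m$ smallest eigenvalues.

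**DEFINITION 2.1.** The ridge $R(F)$ of a $C^2$ function $F$ is the set of $x$ such that $\lambda_{d+1}(\nabla^2F(x))<0$ and $\nabla F(x)$ is orthogonal to some bottom eigenspace of $\nabla^2F(x)$.

REMARK. Some authors also require $\lambda_d>\lambda_{d+1}$. This would remove the boundary from our estimator and leave its Hausdorff distance to $\mathcal M$ unchanged.

### 2.2. The Points That a Transformation Deletes

For a positive function $g$, put $v=\nabla\log g$ and $B=\nabla^2\log g$. Let $u_j$ be orthonormal eigenvectors of $B$. Where $\lambda_d(B)>\lambda_{d+1}(B)$, define

$$\psi(x)=\sum_{j=1}^d\frac{\langle v,u_j\rangle^2}{\lambda_j(B)-\lambda_{d+1}(B)}.\tag{2}$$

This quantity is unchanged by rescaling space or multiplying $g$ by a constant.

**LEMMA 2.2.** *Let $f$ be $C^2$ with $f'>0$, and let $\kappa=\kappa_f(g(x))$. Suppose that $\lambda_{d+1}(B)<\min\{\lambda_d(B),0\}$ at $x$.*

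*(a) If $\Pi^\perp(B)v=0$ and $(\kappa-1)\psi\le1$, then $x\in R(f(g))$. In this case the $d$th and $(d+1)$th eigenvalues of $\nabla^2f(g)$ coincide if and only if $(\kappa-1)\psi=1$.*

*(b) If $\kappa\ge1$ and $x\in R(f(g))$, then $\Pi^\perp(B)v=0$ and $(\kappa-1)\psi\le1$.*

This turns the inclusion theorem of Yao and Zhai into an exact criterion. All proofs are given in the supplementary material below.

### 2.3. The Half-Space

Put

$$\psi_0(z)=\frac{\omega(z)^2}{1+\omega'(z)},\qquad \psi_0(+\infty)=0.$$

**LEMMA 2.3.** *The function $\psi_0$ maps $\mathbb R$ onto $(0,\infty)$, with $\psi_0'<0$ and $\psi_0(0)=2/(\pi-2)$. Hence for each $\kappa>1$ there is a unique $z_\kappa$ with*

$$(\kappa-1)\psi_0(z_\kappa)=1,$$

*and $z_\kappa$ has the sign of $\kappa-\pi/2$.*

EXAMPLE. Let $\mathcal M=\{(u,0)\in\mathbb R^d\times\mathbb R^m:u_1\ge0\}$ carry Lebesgue measure. Then $p_s(u,w)\propto\Phi(u_1/s)e^{-|w|^2/2s^2}$ and $\psi=\psi_0(u_1/s)$. By Lemma 2.2,

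$$R(f_\kappa(p_s))=\{(u,0):u_1\ge z_\kappa s\},\qquad \kappa>1.$$

In particular, $R(-p_s^{1-\pi/2})=\mathcal M$ for every $s>0$.

## 3. Manifold Estimation with Boundary

### 3.1. Parameter Setup

Fix $L\ge1$.

**ASSUMPTION 3.1.** *There are an embedded $C^2$ manifold $\mathcal N$ of dimension $d$ without boundary, not necessarily compact, and a $C^2$ function $b$ on $\mathbb R^D$, with the following properties.*

1. *$\mathcal M=\{y\in\mathcal N:b(y)\ge0\}$ is a compact subset of the ball $B(0,L)$, and $|\nabla b|,\|\nabla^2b\|\le L$.*
2. *If $y\in\mathcal N$ and $\operatorname{dist}(y,\mathcal M)\le1/L$, then $|b(y)|+|P_y\nabla b(y)|\ge1/L$. Moreover, inside $B(y,1/L)$ the set $\mathcal N$ coincides with a graph $\{y+u+\chi_y(u):u\in T_y\}$, where $\chi_y:T_y\to T_y^\perp$ satisfies $\chi_y(0)=0$, $D\chi_y(0)=0$ and $\|D^2\chi_y\|\le L$.*
3. *$\rho$ and $\sigma/h$ are restrictions of $L$-Lipschitz functions on $\mathbb R^D$ with $1/L\le\rho\le L$ and $0\le\sigma/h\le L$.*

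REMARK. Every compact $C^2$ submanifold with boundary satisfies the first two conditions for some $L$: extend it slightly and take a defining function. A closed manifold corresponds to $b\equiv1$. For constant $\sigma$, the condition on the noise says only that $h\ge\sigma/L$.

For $y\in\mathcal N$ near $\mathcal M$, put

$$e_y=\frac{P_y\nabla b(y)}{|P_y\nabla b(y)|},\qquad z(y)=\frac{b(y)}{s_y\,|P_y\nabla b(y)|}.$$

If the denominators vanish, let $e_y$ be any unit tangent vector and let $z(y)=+\infty$. On $\partial\mathcal M$, $e_y$ is the inward unit conormal. Near $\partial\mathcal M$, $z(y)$ approximates the signed distance to the boundary in units of $s_y$.

### 3.2. Derivatives for KDE

Our analysis applies to any positive $C^3$ function $g$ such that

$$\max_{0\le k\le3}\ \sup_x\ h^{m+k}\|\nabla^k(g-p)(x)\|\le\delta.\tag{3}$$

Throughout, $\eta=h+\delta$. The population case is $g=p$ and $\delta=0$.

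**LEMMA 3.2.** *Under Assumption 3.1, let $n\ge2$, $h\le1$ and $nh^d\ge\log n$. With probability at least $1-1/n$, the function $g=\hat p$ satisfies (3) with $\delta=C\sqrt{\log n/(nh^d)}$, where $C=C(L,D)$.*

Let $\mathcal N_A=\{y\in\mathcal N:\operatorname{dist}(y,\mathcal M)\le Ah\}$.

**LEMMA 3.3.** *Suppose that Assumption 3.1 and (3) hold, and fix $A\ge1$. There are $C,\eta_0>0$, depending only on $(L,D,A)$, such that the following holds for $\eta\le\eta_0$ and $y\in\mathcal N_A$. The functions*

$$G_y(\xi)=\frac{(2\pi s_y^2)^{m/2}}{\rho(y)}\,g(y+s_y\xi),\qquad G_y^0(\xi)=\Phi\big(z(y)+\langle e_y,\xi\rangle\big)\,e^{-|P_y^\perp\xi|^2/2}$$

*differ by at most $C\eta$ in $C^3(\{|\xi|\le A\})$, and so do their logarithms.*

### 3.3. Ridge-Estimator Analysis

For a small constant $\tau>0$, define

$$R_\kappa(g)=R(f_\kappa(g))\cap\{g\ge\tau\sup g\},$$

$$\partial R_\kappa(g)=\{x\in R_\kappa(g):\lambda_d(\nabla^2f_\kappa(g))=\lambda_{d+1}(\nabla^2f_\kappa(g))\}.$$

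**THEOREM 3.4.** *Fix $\kappa>1$. There is $\tau_0=\tau_0(L,D,\kappa)>0$, and for each $\tau\in(0,\tau_0]$ there are $C,\eta_0>0$ depending only on $(L,D,\kappa,\tau)$, with the following property. If Assumption 3.1 and (3) hold with $\eta\le\eta_0$, then there is a homeomorphism $\Theta:\mathcal M\to R_\kappa(g)$ such that $\Theta(\partial\mathcal M)=\partial R_\kappa(g)$ and*

$$|\Theta(q)-q-z_\kappa s_qe_q|\le Ch\eta\qquad(q\in\partial\mathcal M).$$

*Moreover, with $\bar s=\max_{q\in\partial\mathcal M}s_q$, and $\bar s=0$ if $\partial\mathcal M$ is empty,*

$$|z_\kappa|\bar s-Ch\eta\ \le\ \operatorname{Haus}(R_\kappa(g),\mathcal M)\ \le\ \sup_{y\in\mathcal M}|\Theta(y)-y|\ \le\ |z_\kappa|\bar s+Ch\eta .$$

Since $z_{\pi/2}=0$, Theorem 3.4 and Lemma 3.2 give our main result. Write $\hat R=R_{\pi/2}(\hat p)$ and $\partial\hat R=\partial R_{\pi/2}(\hat p)$.

**THEOREM 3.5.** *Under Assumption 3.1, fix $\tau\in(0,\tau_0]$, let $n\ge2$, and let $h+\sqrt{\log n/(nh^d)}$ be sufficiently small. With probability at least $1-1/n$, the pair $(\hat R,\partial\hat R)$ is homeomorphic to $(\mathcal M,\partial\mathcal M)$, and*

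$$\operatorname{Haus}(\hat R,\mathcal M)+\operatorname{Haus}(\partial\hat R,\partial\mathcal M)\le C\Big(h^2+h\sqrt{\frac{\log n}{nh^d}}\Big).$$

*The constants depend only on $(L,D,\tau)$. In particular, for constant $\sigma$ and $h\asymp\max\{\sigma,(\log n/n)^{1/(d+2)}\}$, the error is $O(\sigma^2+(\log n/n)^{2/(d+2)})$.*

REMARK. The threshold only removes distant components, such as those created by outlying observations. It plays no part in locating the boundary. The proof shows that any two values of $\tau$ in $(0,\tau_0]$ give the same set once $\eta$ is small.

REMARK. The estimator need not be told whether there is a boundary. On the event of the theorem, $\partial\hat R$ is empty exactly when $\partial\mathcal M$ is.

### 3.4. The Remaining Bias

Let $\mathrm{II}$ be the second fundamental form of $\mathcal M$. Let $\mathbf H_\partial$ be the mean curvature vector of $\partial\mathcal M$ in $\mathbb R^D$, defined as a trace, with $\mathbf H_\partial=0$ when $d=1$.

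**THEOREM 3.6.** *Fix $\mathcal M$ and a positive $C^1$ density $\rho$. Take $g=p_s$ and $\kappa=\pi/2$. For $q\in\partial\mathcal M$ and $e=e_q$, the map constructed in Theorem 3.4 satisfies*

$$\lim_{s\to0}\frac{\Theta(q)-q}{s^2}=\frac12\mathbf H_\partial(q)+(\pi-3)\,\partial_e\log\rho(q)\,e-\frac{4-\pi}{2\pi-4}\,\mathrm{II}_q(e,e).$$

EXAMPLE. For a circle of radius $a$, the ridge is displaced toward the center by $s^2/(2a)$ to leading order (Qiao and Yao, 2026). For a uniformly sampled arc of that circle, the endpoints of the ridge are displaced *away* from the center, by about $0.376\,s^2/a$. They have no tangential displacement at this order.

## 4. Necessity of the Transformation

### 4.1. Thresholds

The next theorem covers every power, including the untransformed density ($\kappa=0$) and its logarithm ($\kappa=1$).

**THEOREM 4.1.** *Let $\kappa\ne\pi/2$ be real. Suppose that Assumption 3.1 and (3) hold, that $\sigma$ is constant, and that $\rho$ is not constant on $\partial\mathcal M$. There are $c,\eta_0>0$, depending only on $(L,D,\kappa)$ and $\rho|_{\partial\mathcal M}$, such that for $\eta\le\eta_0$,*

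$$\inf_{t\ge0}\ \operatorname{Haus}\big(R(f_\kappa(g))\cap\{g\ge t\},\,\mathcal M\big)\ge cs .$$

### 4.2. General Transformations

Allowing $f$ to be arbitrary, and to depend on the noise level, does not change the required index. Fix $0<\rho_-<\rho_+$ and $\tau\in[0,1/4]$. Let $\mathcal M_\rho$ be a flat $d$-dimensional ball of volume $1/\rho$, sampled uniformly.

**THEOREM 4.2.** *For each $s>0$, let $f^{(s)}$ be a $C^2$ function with positive derivative. Suppose that*

$$\sup_{\rho_-\le\rho\le\rho_+}\operatorname{Haus}\big(R(f^{(s)}(p_s))\cap\{p_s\ge\tau\sup p_s\},\,\mathcal M_\rho\big)=o(s).$$

*Then, for every closed interval $I\subset(\rho_-/2,\rho_+/2)$ of positive length,*

$$\lim_{s\to0}\ \min_{t\in I}\ \kappa_{f^{(s)}}\big((2\pi s^2)^{-m/2}t\big)=\frac\pi2 .$$

REMARK. These are the density levels at which a boundary can occur. A minimum appears because a larger index on a very short range of levels cuts only a thin gap in the ridge.

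## 5. Discussion

In the approach of Yao and Zhai, the concavity of the transformation is a tuning parameter. A boundary determines it: with an index below $\pi/2$ the ridge is too long, and with an index above $\pi/2$ it is too short.

The result has three limitations. First, the constant comes from the Gaussian shape of the noise and the kernel. For flat truncated weights on a noiseless half-line, the calculation of Section 1.2 gives $4/3$ instead. Second, corners are rounded. For a quadrant, $\psi=\psi_0(u_1/s)+\psi_0(u_2/s)$, so the ridge misses the apex by a multiple of $s$. Third, when $\sigma=0$ our rate is slower than that of Aamari, Aaron and Levrard (2023), whose estimator is designed for noiseless data.

## APPENDIX A: RIDGE-TRIMMING ALGORITHM

Let $c(x)$ and $C(x)$ be the mean and covariance of the observations under weights proportional to $K_h(x-x_i)$. Then $\nabla\log\hat p=(c-x)/h^2$ and $\nabla^2\log\hat p=C/h^4-I/h^2$. Points of $\hat R$ are obtained as follows.

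1. *Ridge search:* Find points of $R(\log\hat p)$, for example by the subspace-constrained mean shift of Ozertem and Erdogmus (2011).
2. *Outlier removal:* Discard the points with $\hat p<\tau\sup\hat p$.
3. *Trimming:* With $(\lambda_j,u_j)$ the eigenpairs of $C(x)$, keep $x$ if
$$\sum_{j=1}^d\frac{\langle c(x)-x,u_j\rangle^2}{\lambda_j-\lambda_{d+1}}\le\frac2{\pi-2}.$$

The last step is Lemma 2.2. It uses only quantities already computed in the first step.

## SUPPLEMENTARY MATERIAL: PROOFS

The positive constants $c,C$ may change from line to line. We take $\eta$ small whenever this is needed.

### S.1. Proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* Put $a=\kappa-1$ and $B_a=B-avv^T$. Differentiation gives

$$\nabla f(g)=gf'(g)\,v,\qquad\nabla^2f(g)=gf'(g)\,B_a .$$

Let $E$ be the span of the top $d$ eigenvectors of $B$, and let $\lambda=\lambda_{d+1}(B)$.

Suppose $v\in E$. Then $B_a$ preserves $E$ and agrees with $B$ on $E^\perp$. On $E$, the operator $B_a-\lambda I$ is congruent to $I-a\tilde v\tilde v^T$, where $\tilde v=(B|_E-\lambda I)^{-1/2}v$ and $|\tilde v|^2=\psi$. It is therefore positive semidefinite exactly when $a\psi\le1$, and singular exactly when $a\psi=1$. Thus $E^\perp$ is a bottom eigenspace of $B_a$ exactly when $a\psi\le1$. This proves (a).

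For (b), let $W$ be a bottom eigenspace of $B_a$ orthogonal to $v$. Both $W$ and $W^\perp$ are invariant under $B$. We have $B=B_a$ on $W$, and $B\succeq B_a$ on $W^\perp$ because $a\ge0$. Hence $W$ is a bottom eigenspace of $B$, and the eigengap gives $W=E^\perp$. The previous paragraph now applies. ∎

*Proof of Lemma 2.3.* Sampford (1953) proved that the normal hazard rate $\nu=\Phi'/(1-\Phi)$ satisfies $0<\nu'<1$ and $\nu''>0$ on $\mathbb R$. Since $\omega(z)=\nu(-z)$,

$$-1<\omega'<0,\qquad\omega''>0.\tag{4}$$

It follows that $\psi_0'<0$. As $z\to-\infty$, we have $\psi_0\ge\omega^2\to\infty$. As $z\to+\infty$, we have $\omega\to0$ while $1+\omega'$ increases, so $\psi_0\to0$. Finally, $\omega'=-z\omega-\omega^2$ and $\omega(0)^2=2/\pi$, which gives $\psi_0(0)=2/(\pi-2)$. ∎

### S.2. Proofs of Lemmas 3.2 and 3.3

The latent distribution gives mass at most $Ct^d$ to any ball of radius $t$. For $t<1/(2L)$ this follows from the graph representation, and for larger $t$ it holds because the total mass is one. Summing over shells gives $\int_{\mathcal M}e^{-c|x-y|^2/h^2}\rho(y)\,dy\le Ch^d$. Since $h\le s_y\le2Lh$,

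$$p(x)\le Ch^{-m}\exp\big(-c\operatorname{dist}(x,\mathcal M)^2/h^2\big).\tag{5}$$

Assumption 3.1 also gives $|s_{y'}/s_y-1|\le L|y'-y|$.

*Proof of Lemma 3.2.* For a multi-index $\alpha$ with $|\alpha|\le3$, let $W_i(x)=h^{m+|\alpha|}\partial^\alpha K_h(x-x_i)$. Then $|W_i|\le Ch^{-d}$ and $W_i^2\le Ch^{D-2d}K_h(x-x_i)$. By (5), $\mathrm EW_i^2\le Ch^{-d}$.

Let $t=C_0\sqrt{\log n/(nh^d)}$ with $C_0\ge1$. Bernstein's inequality gives

$$P\Big(\Big|\frac1n\sum_iW_i(x)-\mathrm EW_1(x)\Big|>t\Big)\le2e^{-cnh^dt^2/(1+t)}\le2n^{-cC_0/2}.$$

By Markov's inequality there is $C_1=C_1(L,D)$ such that all $|x_i|\le C_1n/2$ with probability at least $1-1/(2n)$. On this event, $W_i(x)$ and $\mathrm EW_i(x)$ are $O(1/n)$ for $|x|\ge C_1n$.

Cover the ball $|x|\le C_1n$ by a grid of mesh $n^{-3}$, which has polynomially many points. The Lipschitz constant of $W_i$ is at most $Ch^{-d-1}\le Cn^2$, so the discretization error is $O(1/n)$. A union bound with $C_0$ large completes the proof. ∎

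*Proof of Lemma 3.3.* Write $s=s_y$. Replacing $g$ by $p$ costs $C\delta$. The part of $\mathcal M$ outside $B(y,1/L)$ contributes $O(e^{-c/h^2})$ to $G_y$ and its derivatives.

Inside that ball, write $y'=y+sU+\chi_y(sU)$ with $U\in T_y$, and put $\theta=s_{y'}/s$. The integrand of $G_y$ with respect to $dU$ is

$$(2\pi)^{-d/2}\theta^{-D}\exp\Big(-\frac{|\xi-U-\chi_y(sU)/s|^2}{2\theta^2}\Big)\frac{\rho(y')}{\rho(y)}\,j(sU),$$

where $j$ is the area element of the graph. We have $\theta\in[1/(2L),2L]$ and

$$|\theta-1|+|\rho(y')/\rho(y)-1|+|j(sU)-1|+|\chi_y(sU)|/s\le Ch(1+|U|^2).$$

Since $\chi_y(sU)\perp U$, we also have $|\xi-U-t\chi_y(sU)/s|\ge|U|-A$ for all $t\in[0,1]$. By the mean value theorem, the integrand differs from $(2\pi)^{-d/2}e^{-|\xi-U|^2/2}$ by at most $Che^{-c|U|^2}$. The same holds for its first three derivatives in $\xi$.

Next we replace the domain $\{b(y')\ge0\}$ by the half-space $\{b(y)+s\langle P_y\nabla b(y),U\rangle\ge0\}$. The two defining functions differ by at most $Cs^2|U|^2$. There are two cases.

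- If $|P_y\nabla b(y)|<1/(2L)$, then $|b(y)|\ge1/(2L)$. The two domains then agree on $|U|\le c/h$.
- Otherwise, within $|U|\le c/h$ their symmetric difference lies in $\{|z(y)+\langle e_y,U\rangle|\le Ch|U|^2\}$. This set meets the shell $k-1\le|U|<k$ in volume at most $Chk^{d+1}$.

In both cases the Gaussian decay makes the total error $O(h)$. The Gaussian integral over the half-space equals $G^0_y(\xi)$.

Finally, $b(y)\ge-LAh$ implies $z(y)\ge-2L^2A$. Thus $G_y^0\ge c$ on $|\xi|\le A$, and the estimate passes to logarithms. ∎

### S.3. Proof of Theorem 3.4

Fix $Z\ge1$ and $A\ge4LZ$. Steps 1–3 do not involve the transformation.

*Step 1: eigenspaces and $\psi$.* Let $y\in\mathcal N_A$. We work in the coordinates $x=y+s_y\xi$, $|\xi|\le A$, and put $\zeta=z(y)+\langle e_y,\xi\rangle$. The gradient and Hessian of $\log G_y^0$ are

$$v^0=\omega(\zeta)e_y-P_y^\perp\xi,\qquad B^0=\omega'(\zeta)e_ye_y^T-P_y^\perp .$$

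By (4), and because $\zeta\ge-C$, the top $d$ eigenvectors of $B^0$ span $T_y$. The other eigenvalues equal $-1$, and the gap is $1+\omega'(\zeta)\ge c$.

The pairs $(v^0,B^0)$ lie in a fixed compact set and have bounded derivatives in $\xi$. Near this compact set, $\Pi$ is a smooth function of the matrix. By Lemma 3.3, the gradient $v$ and Hessian $B$ of $\log G_y$ are within $C\eta$ of $(v^0,B^0)$ in $C^1$. Hence the eigenvalue hypothesis of Lemma 2.2 holds throughout the ball, and

$$\|\Pi(B)-P_y\|_{C^1}+\|\Pi^\perp(B)v+P_y^\perp\xi\|_{C^1}+\|\Pi^\perp(B)(B+I)\|_{C^1}\le C_2\eta.\tag{6}$$

The eigenvalue $\lambda=\lambda_{d+1}(B)$ need not be differentiable. However, $\lambda+1$ is the largest eigenvalue of the symmetric matrix

$$\Pi^\perp(B)(B+I)-2C_2\eta\,\Pi(B),$$

whose $C^1$ norm is $O(\eta)$. By Weyl's inequality, $\|\lambda+1\|_{\rm Lip}\le C\eta$, where $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant.

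Now $\psi=\langle\Pi v,(B|_{\operatorname{range}\Pi}-\lambda I)^{-1}\Pi v\rangle$ is a smooth function of the three arguments $(v,B,\lambda)$. Its value at $(v^0,B^0,-1)$ is $\psi_0(\zeta)$. Therefore

$$\big\|\psi(y+s_y\xi)-\psi_0(z(y)+\langle e_y,\xi\rangle)\big\|_{\rm Lip}\le C\eta\qquad\text{on }|\xi|\le A.\tag{7}$$

*Step 2: the ridge of $\log g$ is a graph over $\mathcal N_A$.* Put $F=P_y^\perp\Pi^\perp v$. By (6), $F=0$ if and only if $\Pi^\perp v=0$. Also by (6), the map $\xi\mapsto\xi+F(\xi)$ is a contraction of the normal disc $\{\xi\in T_y^\perp:|\xi|\le A\}$ into the disc of radius $C\eta$. The normal disc thus contains exactly one zero of $\Pi^\perp v$. In the original coordinates we denote it by

$$\bar x(y)=y+w(y),\qquad w(y)\in T_y^\perp,\qquad|w(y)|\le Ch\eta.$$

For $w\in T_y^\perp$ we have $|w-u-\chi_y(u)|^2\ge|w|^2+(1-L|w|)|u|^2$. Hence $y$ is the unique nearest point of $\mathcal N$ to $\bar x(y)$, and $\bar x$ is injective.

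Let $y,y'\in\mathcal N_A$ with $|y-y'|\le h$. Both $\bar x(y)$ and $\bar x(y')$ lie in the coordinate ball at $y$, so (6) gives

$$|P_y^\perp(\bar x(y')-\bar x(y))|\le C\eta\,|\bar x(y')-\bar x(y)|.$$

The graph representation gives $|P_y^\perp(y'-y)|\le Ch|y'-y|$ and $|P_yw(y')|\le C|y'-y|\,|w(y')|$. Combining these three bounds,

$$|w(y')-w(y)|\le C\eta\,|y'-y|.\tag{8}$$

In particular, $\bar x$ is continuous.

*Step 3: crossing the boundary.* On the part of $\mathcal N$ near $\mathcal M$ where $|b|<1/(2L)$, the unit field $e_y$ is $C^1$ with bounded derivative. Along it, $b$ increases at rate at least $1/(2L)$. Let $\gamma_q(t)$ be its integral curve starting at $q\in\partial\mathcal M$.

For a small $c_0=c_0(L,D)$, the map $(q,t)\mapsto\gamma_q(t)$ is a homeomorphism from $\partial\mathcal M\times[-c_0,c_0]$ onto a collar in $\mathcal N$. The collar contains every $y\in\mathcal N_A$ with $|b(y)|\le c_0/(2L)$, since such a point flows to $\{b=0\}$ in time at most $c_0$. The points of $\mathcal N_A$ outside the collar therefore lie in $\mathcal M$ and have $z(y)\ge c/h$. On the collar, Taylor's formula gives

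$$\gamma_q'(t)=e_q+O(|t|),\qquad z(\gamma_q(t))=\frac t{s_q}\big(1+O(|t|)\big).\tag{9}$$

We take $c_0$ so small that the last factor is at least $1/2$.

For $|\zeta|\le Z$ we have $\gamma_q(s_q\zeta)\in\mathcal N_A$. Put $x_q(\zeta)=\bar x(\gamma_q(s_q\zeta))$. By (8), (9), and (7) applied at $y=q$,

$$\Big\|\frac{x_q(\zeta)-q}{s_q}-\zeta e_q\Big\|_{\rm Lip}+\big\|\psi(x_q(\zeta))-\psi_0(\zeta)\big\|_{\rm Lip}\le C\eta\qquad\text{on }[-Z,Z].\tag{10}$$

Expanding $b$ at $q$ shows that points $y\in\mathcal M$ within $O(h)$ of $q$ satisfy $\langle e_q,y-q\rangle\ge-Ch^2$. With (10), this gives

$$\operatorname{dist}(x_q(\zeta),\mathcal M)\ge s_q(|\zeta|-C\eta)\qquad(-Z\le\zeta\le0).\tag{11}$$

*Step 4: the part of the graph that survives.* Take $Z=|z_\kappa|+1$ and define

$$S=\{y\in\mathcal N_A:(\kappa-1)\psi(\bar x(y))\le1\}.$$

Since $\psi_0'\le-c$ on $[-Z,Z]$, (10) shows that $\psi(x_q(\zeta))$ is strictly decreasing in $\zeta$. It equals $1/(\kappa-1)$ at exactly one point $\zeta(q)=z_\kappa+O(\eta)$. By uniqueness and compactness, $\zeta(q)$ is continuous in $q$.

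For the other points of $\mathcal N_A$ we use $\psi(\bar x(y))=\psi_0(z(y))+O(\eta)$, which follows from (7).

- If $y=\gamma_q(t)$ with $t<-Zs_q$, then (9) gives $z(y)\le z_\kappa-1/2$. Hence $y\notin S$.
- If $t>Zs_q$, or if $y$ is outside the collar, then $z(y)\ge z_\kappa+1/2$. Hence $y\in S$, with strict inequality.

Thus $S$ is obtained from $\mathcal M$ by replacing each arc $\gamma_q([0,c_0])$ with $\gamma_q([s_q\zeta(q),c_0])$. Equality in the definition of $S$ holds exactly at the points $\gamma_q(s_q\zeta(q))$.

*Step 5: the threshold.* By (3), (5) and Lemma 3.3 at a point of $\mathcal M$,

$$c_3h^{-m}\le\sup g\le C_3h^{-m},$$

where $c_3,C_3$ depend only on $(L,D)$. For $y\in S$ we have $z(y)\ge-Z-1$, so Lemma 3.3 gives

$$g(\bar x(y))\ge\frac{\Phi(-Z-1)}{2L}\,(8\pi L^2h^2)^{-m/2}\ge\tau_0\sup g$$

for some $\tau_0=\tau_0(L,D,\kappa)>0$. Let $\tau\le\tau_0$. Then $\bar x(S)\subset R_\kappa(g)$ by Lemma 2.2(a).

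Now choose $A$ large in terms of $\tau$. For small $\delta$, (3) and (5) show that every $x$ with $g(x)\ge\tau\sup g$ is within $Ah/2$ of $\mathcal M$. By the graph representation, such an $x$ has a nearest point $y$ in $\mathcal N$. Then $y\in\mathcal N_A$, and $x$ lies in the normal disc at $y$. If $x\in R_\kappa(g)$, Lemma 2.2(b) and Step 2 give $x=\bar x(y)$ with $y\in S$. Hence $R_\kappa(g)=\bar x(S)$.

*Step 6: conclusion.* Map $\mathcal M$ onto $S$ by sending each parameter interval $[0,c_0]$ affinely onto $[s_q\zeta(q),c_0]$ and fixing the points outside the collar. Let $\Theta$ be this map followed by $\bar x$. It is a continuous bijection from a compact set onto $R_\kappa(g)$, and hence a homeomorphism.

The curves $\gamma_q$ have unit speed, so $\Theta$ moves points by at most $|z_\kappa|\bar s+Ch\eta$. Since $\Theta(q)=x_q(\zeta(q))$, the estimate on $\partial\mathcal M$ follows from (10). Step 4 and Lemma 2.2(a) give $\Theta(\partial\mathcal M)=\partial R_\kappa(g)$.

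It remains to prove the lower bound. If $z_\kappa<0$, it follows from (11). If $z_\kappa>0$, Lemma 2.2(b) and (7) show that any point $q+s_q\xi$ of $R(f_\kappa(g))$ with $|\xi|\le A$ has $\langle e_q,\xi\rangle\ge z_\kappa-C\eta$. Thus

$$\operatorname{dist}(q,R(f_\kappa(g)))\ge s_q(z_\kappa-C\eta)\qquad(q\in\partial\mathcal M),\tag{12}$$

which completes the proof. ∎

### S.4. Proof of Theorem 3.6

Since $p_s$ depends only on $s$, we may take $h=s$ and $\sigma=\delta=0$. Then $\zeta(q)=O(s)$, and the construction of $\Theta$ gives

$$x:=\Theta(q)=q+s^2(te+w)+O(s^4),$$

where $t\in\mathbb R$ and $w\in T_q^\perp$ remain bounded as $s\to0$. We determine their limits.

*Step 1: moments.* Let $Y$ have density proportional to $K_s(x-y)\rho(y)$ on $\mathcal M$. Write $(Y-x)/s=(V,W)\in T_q\oplus T_q^\perp$, and let $\Sigma$ be the covariance matrix of $(V,W)$. Then

$$s\nabla\log p_s(x)=(\mathrm EV,\mathrm EW),\qquad s^2\nabla^2\log p_s(x)=\Sigma-I .$$

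Choose an orthonormal basis $e_1=e,e_2,\dots,e_d$ of $T_q$, with coordinates $u=(u_1,u')$. Near $q$, the manifold $\mathcal M$ is the graph of $\chi_q(u)=\frac12\mathrm{II}(u,u)+o(|u|^2)$ over a domain $u_1\ge\frac12Q(u',u')+o(|u'|^2)$, for some quadratic form $Q$. Consequently

$$\mathbf H_\partial=(\operatorname{tr}Q)\,e+\sum_{j\ge2}\mathrm{II}(e_j,e_j).\tag{13}$$

Let $a$ be the gradient of $\log\rho$ along $\mathcal M$ at $q$. Outside an exponentially unlikely event, $Y$ lies in this chart, with coordinate $u=sV+s^2te+O(s^4)$. Therefore

$$W=s\big(\tfrac12\mathrm{II}(V,V)-w\big)+o(s),$$

and $V=(V_1,V')$ has density proportional to

$$e^{-|V|^2/2}\big(1+s\langle a,V\rangle+o(s)\big)\ \mathbf 1\big\{V_1\ge s(\tfrac12Q(V',V')-t)+o(s)\big\}.$$

Each remainder is $o(s)$ pointwise and is bounded by $Cs(1+|V|)^4$. The remainder in the indicator depends only on $V'$. Dominated convergence thus applies to all moments.

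Integrate out $V'$ and divide by $(2\pi)^{(d-1)/2}$. Up to $o(s)$, the unnormalized moments of $V_1$ of orders $0,1,2$ are

$$M_0=\sqrt{\tfrac\pi2}+s\big(a_1+t-\tfrac12\operatorname{tr}Q\big),\qquad M_1=1+sa_1\sqrt{\tfrac\pi2},\qquad M_2=\sqrt{\tfrac\pi2}+2sa_1.\tag{14}$$

Moreover, $\mathrm EV'$ and $\operatorname{Cov}(V_1,V')$ are $O(s)$. In the limit, $V_1$ is half-normal and $V'$ is an independent standard normal vector.

*Step 2: the normal displacement.* We have $\Sigma_{VV}\succeq cI$, $\Sigma_{WV}=O(s)$ and $\Sigma_{WW}=O(s^2)$. By the minimax principle, $0\le\lambda_{d+1}(\Sigma)\le Cs^2$. The top eigenspace $E$ is the graph of a linear map $\Lambda:T_q\to T_q^\perp$ of norm $O(s)$. Its invariance reads

$$\Sigma_{WV}+\Sigma_{WW}\Lambda=\Lambda(\Sigma_{VV}+\Sigma_{VW}\Lambda),$$

so $\Lambda=\Sigma_{WV}\Sigma_{VV}^{-1}+O(s^3)$.

The ridge equation is $\mathrm EW=\Lambda\,\mathrm EV$. Under the limit law,

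$$\mathrm EV_1=\operatorname{Cov}(V_1^2,V_1)=\sqrt{2/\pi},\qquad\operatorname{Var}V_1=1-2/\pi.$$

Dividing the ridge equation by $s$ therefore gives

$$\frac12\sum_{j\ge1}\mathrm{II}(e_j,e_j)-w=\frac1{\pi-2}\,\mathrm{II}(e,e)+o(1).$$

Equivalently,

$$w=\frac12\sum_{j\ge2}\mathrm{II}(e_j,e_j)-\frac{4-\pi}{2\pi-4}\,\mathrm{II}(e,e)+o(1).\tag{15}$$

*Step 3: the tangential displacement.* By (2),

$$\psi(x)=\max_{0\ne\nu\in E}\frac{\langle\nu,(\mathrm EV,\mathrm EW)\rangle^2}{\nu^T(\Sigma-\lambda_{d+1}(\Sigma)I)\nu}.$$

Substitute $\nu=(u,\Lambda u)$ and use the bounds above. This gives

$$\psi(x)=(\mathrm EV)^T\Sigma_{VV}^{-1}\mathrm EV+O(s^2)=\frac{(\mathrm EV_1)^2}{\operatorname{Var}V_1}+O(s^2),$$

where the second equality follows by block inversion.

At $x=\Theta(q)$ we have $\psi=2/(\pi-2)$. Hence $M_0M_2/M_1^2=\pi/2+O(s^2)$. On the other hand, (14) gives

$$\frac{M_0M_2}{M_1^2}=\frac\pi2\Big[1+s\sqrt{\tfrac2\pi}\Big(t-\tfrac12\operatorname{tr}Q+(3-\pi)a_1\Big)+o(s)\Big].$$

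Thus $t=\frac12\operatorname{tr}Q+(\pi-3)a_1+o(1)$. Together with (13) and (15), this proves the theorem. ∎

### S.5. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* For $\kappa>\pi/2$, the claim follows from (12).

Let $\kappa<\pi/2$, and choose $q_1,q_2\in\partial\mathcal M$ with $\rho(q_1)>\rho(q_2)$. Take $\varepsilon\in(0,1)$ so small that

$$(\kappa-1)\psi_0(-\varepsilon)<1,\qquad\rho(q_1)\Phi(-\varepsilon)>\rho(q_2)\Phi(\varepsilon).$$

We use Steps 1–3 of Section S.3 with $Z=1$. By (10) and Lemma 2.2(a), the point $x^*=x_{q_1}(-\varepsilon)$ belongs to $R(f_\kappa(g))$. By (11), it is at distance at least $\varepsilon s/2$ from $\mathcal M$. This settles the case $t\le g(x^*)$.

By Lemma 3.3, $g<g(x^*)$ throughout $B(q_2,\varepsilon s)$. If $t>g(x^*)$, the thresholded ridge therefore misses this ball. ∎

*Proof of Theorem 4.2.* The balls $\mathcal M_\rho$ satisfy Assumption 3.1 with a common $L$, taking $h=s$ and $\sigma=0$. Put $\tilde p=(2\pi s^2)^{m/2}p_s$, so that $\tilde p\le\rho$. Write $k_s(t)=\kappa_{f^{(s)}}((2\pi s^2)^{-m/2}t)$, and let $q$ denote a boundary point of the ball under consideration.

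If the conclusion fails, then for some $\theta\in(0,1/2)$ one of the following two cases holds along a sequence $s\to0$.

*Case 1: $k_s(t_s)\le\pi/2-\theta$ for some $t_s\in I$.* Choose $\varepsilon\in(0,1/3)$ so small that

$$(\pi/2-\theta-1)\psi_0(-3\varepsilon)<1,\qquad\Phi(-2\varepsilon)>1/4,\qquad I/\Phi(-2\varepsilon)\subset[\rho_-,\rho_+].$$

Take $\rho=t_s/\Phi(-2\varepsilon)$. By Lemma 3.3 and (10), $\tilde p(x_q(\zeta))=\rho\Phi(\zeta)+O(s)$. By continuity, it equals $t_s$ at some $\zeta\in(-3\varepsilon,-\varepsilon)$. The corresponding point passes the threshold, and it lies on the ridge by (10) and Lemma 2.2(a). By (11), it is at distance at least $\varepsilon s/2$ from $\mathcal M_\rho$. This contradicts the hypothesis.

*Case 2: $k_s\ge\pi/2+\theta$ on $I$.* Let $\rho/2$ be the midpoint of $I$. For a small fixed $\varepsilon>0$ and all small $s$, Lemma 3.3 and (7) give

$$\tilde p\in I,\qquad(\pi/2+\theta-1)\psi>1\qquad\text{on }B(q,\varepsilon s).$$

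By Lemma 2.2(b), the ridge misses this ball. This again contradicts the hypothesis. ∎
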